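\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\remk}[1]{\medskip\noindent\emph{Remark #1.}}
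\newcommand{\step}[1]{\medskip\noindent\emph{Step #1}:}

\begin{document}

\title{Minimax error bounds for block sparse signal recovery via $q$-ratio block constrained minimal singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we improve the mixed $\ell_2/\ell_q$ error bounds that Wang, Zhou and Yu obtained from the $q$-ratio block constrained minimal singular value (BCMSV) $\beta$ of a measurement matrix. For $k$ active blocks out of $p$, block length $n$ and Gaussian noise of level $\sigma$, their bounds for a normalized matrix have the order $\sigma\beta^{-2}k^{1-1/q}\sqrt{n+\log p}$. For $2<q<\infty$ and every matrix satisfying their hypothesis, we construct decoders that attain
\[
\sigma\beta^{-1}\min\big\{\sqrt{k},\,k^{1/q}\sqrt{\log p}\big\}\sqrt{n+\log p}
\]
and are stable for block compressible signals. In the worst case over matrices, this order is always within a factor $\sqrt{\log p}$ of the best possible. For compressible signals and large $p\ge(kn)^5$, we prove that it is optimal, logarithms included, if $n\ge\log p$ or $k\le(\log p)^{q/(q-2)}$. If the BCMSV is taken at a logarithmically larger sparsity level, we obtain the optimal order $\sigma\beta^{-1}k^{1/q}\sqrt{n+\log(ep/k)}$ without these restrictions. Our decoders are not efficient in general. We show that the three standard decoders cannot improve the exponent $1-1/q$, and that an efficient decoder doing so would solve a sparse PCA problem which is believed to be hard.
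\end{abstract}

\noindent\textbf{Keywords:} Compressive sensing; Block sparsity; $q$-ratio block constrained minimal singular value; Minimax rate; Metric entropy

\section{Introduction}
The task in compressive sensing (CS) \cite{CRT,Don,FR} is to reconstruct a signal $\x\in\R^N$ with few significant entries from
\begin{align}
\y=A\x+\eps, \label{CS}
\end{align}
where the matrix $A\in\R^{m\times N}$ is known and $\eps\in\R^m$ is noise. One would like to read off the attainable accuracy from a single quantity attached to $A$. For this purpose \cite{TN11} proposed the constrained minimal singular value (CMSV), which controls the $\ell_2$ error. Later \cite{ZY1,ZY2} developed the $q$-ratio CMSV, which does the same for the $\ell_q$ error.

Often the significant entries lie in $k$ out of $p$ prescribed blocks of length $n$ \cite{EM}. Following \cite{TN16}, Wang, Zhou and Yu \cite{WZY} defined the $q$-ratio block CMSV (BCMSV) $\beta=\beta_{q,s}(A)$ for this setting. In their main theorem $s$ is a constant multiple of $k$. It bounds the mixed $\ell_2/\ell_q$ error of block Basis Pursuit (BBP) by $2\zeta/\beta$ if $\nm{\eps}_2\le\zeta$, and that of the block Dantzig selector (BDS) by $4k^{1-1/q}\mu/\beta^2$ if $\nm{A^T\eps}_{2,\infty}\le\mu$. The group lasso obeys a bound of the second type, and \cite{Zhou} obtained the same orders for a non-convex decoder. If $\eps\sim N(0,\sigma^2I_m)$ and the column blocks of $A$ have operator norm at most one, the two bounds become, up to constants,
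\begin{align}
\frac{\sigma\sqrt m}{\beta}\qquad\text{and}\qquad\frac{\sigma k^{1-1/q}\sqrt{n+\log p}}{\beta^2}. \label{old}
\end{align}
For $q>2$ they are far from the rate $\sigma k^{1/q}\sqrt{n+\log(ep/k)}$ of the identity matrix.

Several known results narrow this gap. For exactly block sparse signals, the usual analysis of least squares over all supports (see \cite{RWY11,Ver} for $n=1$) gives
\begin{align}
\frac{\sigma\sqrt{k}\sqrt{n+\log(ep/k)}}{\beta}. \label{search}
\end{align}
To our knowledge, this is the best previous bound that uses only $\beta_{q,s}(A)$ with $s\asymp k$ and $2<q<\infty$. The order $k^{1/q}$ was obtained in \cite{YZ} for the lasso and the Dantzig selector, but in terms of cone invertibility factors instead of $\beta$. The closest work is that of Juditsky, Nemirovski and their co-authors \cite{JN11,JKNP,JN26}, who measure the residual through a contrast matrix adapted to $A$. For $n=1$ their coordinatewise contrasts settle the case $q=\infty$. For finite $q$ they give the order $k^{1/q}$ from $\beta_{q,s}(A)$ once $s\gtrsim k^{q/(q-1)}$, which is a polynomially larger sparsity level. Our convex decoder belongs to their framework. What is new is a contrast that works at $s\asymp k$, together with a matching lower bound.

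Our contributions are as follows: (i) we prove that the Euclidean norm in the BCMSV can be replaced, at almost no cost, by a seminorm that is much smaller on random noise; (ii) for $q>2$ we deduce error bounds in which $k^{1-1/q}/\beta^2$ in (\ref{old}) and $\sqrt k/\beta$ in (\ref{search}) become $\min\{\sqrt k,k^{1/q}\sqrt{\log(ep/k)}\}/\beta$, with no normalization of $A$ and no stronger hypothesis than in \cite{WZY}; (iii) we construct matrices for which no stable decoder avoids the additional logarithmic factor; (iv) we show that the BBP, the BDS and the group lasso cannot give this improvement, and we relate its computational cost to sparse PCA.

Section 2 introduces the seminorm and Section 3 states the error bounds. Lower bounds follow in Section 4. Section 5 treats the standard decoders and computation, and Section 6 concludes. The Appendix contains the proofs.

\section{Weak \texorpdfstring{$q$}{q}-ratio BCMSV - definition and property}

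We keep the notation of \cite{WZY}. Thus $N=np$, a vector $\x\in\R^N$ has blocks $\x_1,\dots,\x_p\in\R^n$, and $\nm{\x}_{2,q}$ is the $\ell_q$ norm of $(\nm{\x_i}_2)_{i\le p}$. For $S\subset[p]=\{1,\dots,p\}$, we obtain $\x_S$ by setting the blocks outside $S$ to zero. We put $\phi_k(\x)=\min_{|S|\le k}\nm{\x-\x_S}_{2,1}$ and call $\x$ block $k$-sparse if $\phi_k(\x)=0$. Throughout, $1<q<\infty$, $q'=q/(q-1)$ and $L_r=\log(ep/r)$. No relation between $m$ and $N$ is assumed. A random vector $\eps$ is $\sigma$-sub-gaussian if $\E e^{\ip{\w,\eps}}\le e^{\sigma^2\nm{\w}_2^2/2}$ for all $\w$.

\begin{definition}[\cite{WZY}]
For $\z\ne\mathbf0$ and $s\in[1,p]$, the $q$-ratio block sparsity and the $q$-ratio BCMSV are
\[
k_q(\z)=\left(\frac{\nm{\z}_{2,1}}{\nm{\z}_{2,q}}\right)^{q'},\qquad
\beta_{q,s}(A)=\min_{\z\ne\mathbf0,\;k_q(\z)\le s}\frac{\nm{A\z}_2}{\nm{\z}_{2,q}}.
\]
\end{definition}

\begin{definition}
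Let $\nm{\cdot}_\diamond$ be a seminorm on $\R^m$ with $\nm{\cdot}_\diamond\le\nm{\cdot}_2$. The associated weak $q$-ratio BCMSV at level $r\in[1,p]$ is
\[
\beta^\diamond_{q,r}(A)=\min_{\z\ne\mathbf0,\;k_q(\z)\le r}\frac{\nm{A\z}_\diamond}{\nm{\z}_{2,q}}.
\]
\end{definition}

A smaller seminorm sees less of the noise, but it may also decrease $\beta^\diamond_{q,r}(A)$. The next result achieves the first effect almost without the second. Let
\begin{align}
\Gamma(r,s)=\sqrt{n+L_r}\;\min\Big\{\sqrt r,\ r^{1/q}\Big(1+(r/s)^{1-1/q}\sqrt{L_r}\Big)\Big\}. \label{Gamma}
\end{align}

\begin{proposition}\label{weak}
Let $0<\eta\le1$, $r\ge1$ and $(1+\eta)^{q'}r\le s\le p$. For every matrix $A$ with $\beta_{q,s}(A)>0$ there is a seminorm $\nm{\cdot}_\diamond\le\nm{\cdot}_2$ such that
\begin{align}
\beta^\diamond_{q,r}(A)\ge\frac{\beta_{q,s}(A)}{1+\eta}\qquad\text{and}\qquad \E\nm{\eps}_\diamond\le C\sigma\,\Gamma(r,s) \label{weakbounds}
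\end{align}
for every $\sigma$-sub-gaussian vector $\eps$. The constant $C$ depends only on $q$ and $\eta$.
\end{proposition}

\remk{1} For Gaussian noise $\nm{\eps}_2$ is about $\sigma\sqrt m$, whereas $\Gamma(r,s)$ depends neither on $m$ nor on $A$. The term $\sqrt r$ in (\ref{Gamma}) comes from a classical net argument, and it is the minimum when $q\le2$. The content of the proposition is the second term, for $q>2$.

\remk{2} The proof uses two families of linear tests. The first consists of coordinatewise dual vectors as in \cite{JN11,JKNP}. At $s\asymp r$ these are too biased to detect every vector with $k_q(\z)\le r$. We show that the vectors they miss have small metric entropy, using Maurey's empirical method (see \cite{Carl}) and the dual Sudakov inequality \cite{PT}. The second family has one test for each cell of a partition of the missed vectors, in the spirit of \cite{Bir}.

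\section{Recovery error bounds}

We study two decoders, weak block Basis Pursuit (WBP) and weak tail minimization (WTM). The first is a convex program, and the second needs a smaller sparsity level.\bigskip

WBP: $\min\limits_{\z\in\R^N}\ \nm{\z}_{2,1}\quad\text{s.t.}\quad\nm{\y-A\z}_\diamond\le\tau$.\bigskip

WTM: $\min\limits_{\z\in\R^N}\ \phi_k(\z)\quad\text{s.t.}\quad\nm{\y-A\z}_\diamond\le\tau$.\bigskip

Put $b=2$ for the WBP and $b=2^{1-1/q}$ for the WTM, and fix $0<\eta\le1$. Our only assumption on $A$ is that
\begin{align}
\beta_{q,s}(A)>0\quad\text{for some $s$ with}\quad\big((1+\eta)^2b\big)^{q'}k\le s\le p. \label{hyp}
\end{align}
The seminorm is the one given by Proposition \ref{weak} for $r=((1+\eta)b)^{q'}k$. It depends neither on the signal nor on the noise level. We begin with block sparse signals.

\begin{theorem}\label{sparse}
Assume (\ref{hyp}), let $\x$ be block $k$-sparse, and let $\hat\x$ solve the WBP or the WTM.\\
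1) If $\nm{\eps}_\diamond\le\tau$, and in particular if $\nm{\eps}_2\le\tau$, then
\begin{align}
\nm{\hat\x-\x}_{2,q}\le\frac{2(1+\eta)\tau}{\beta_{q,s}(A)},\qquad
\nm{\hat\x-\x}_{2,1}\le\frac{4(1+\eta)k^{1-1/q}\tau}{\beta_{q,s}(A)}. \label{det}
\end{align}
2) There is $C=C(q,\eta)$ with the following property. If $\eps\sim N(0,\sigma^2I_m)$, $u>0$ and $\tau=\sigma(C\,\Gamma(k,s)+\sqrt{2u})$, then $\nm{\eps}_\diamond\le\tau$ with probability at least $1-e^{-u}$. On this event, for all block $k$-sparse $\x$ simultaneously,
\begin{align}
\nm{\hat\x-\x}_{2,q}\le\frac{4\sigma\big(C\,\Gamma(k,s)+\sqrt{2u}\big)}{\beta_{q,s}(A)}. \label{gauss}
\end{align}
\end{theorem}

\remk{3} Theorem 1 of \cite{WZY} uses $s=2^{q'}k$ for the BBP and the BDS, and a larger level for the group lasso. At $s=2^{q'}k$ the WTM satisfies (\ref{hyp}) with $(1+\eta)^2=2^{1/q}$. More generally, any fixed ratio $s/k>2$ suffices for the WTM, and any fixed ratio $s/k>2^{q'}$ for the WBP. Apart from the factor $1+\eta$, (\ref{det}) is the BBP bound of \cite{WZY} with $\nm{\eps}_2$ replaced by the smaller $\nm{\eps}_\diamond$.

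\remk{4} Let $q>2$. We always have $\Gamma(k,s)\le2k^{1/q}\sqrt{L_k(n+L_k)}$. Hence (\ref{gauss}) gains a factor of order at least $k^{1-2/q}/(\beta\sqrt{L_k})$ over the second bound in (\ref{old}), and at least $k^{1/2-1/q}/\sqrt{L_k}$ over (\ref{search}). It is never of larger order than either of them. If $s\ge kL_k^{q'/2}$, for which $s\ge k\log(ep/k)$ is enough, then
\begin{align}
\Gamma(k,s)\le2k^{1/q}\sqrt{n+\log(ep/k)}. \label{oracle}
\end{align}

The same decoders handle block compressible signals under the same assumption.

\begin{theorem}\label{compressible}
Assume (\ref{hyp}), let $\x\in\R^N$ be arbitrary, and let $\hat\x$ solve the WBP or the WTM.\\
1) If $\nm{\eps}_\diamond\le\tau$, then
\begin{align}
\nm{\hat\x-\x}_{2,q}&\le\frac{2(1+\eta)\tau}{\beta_{q,s}(A)}+\frac2\eta k^{1/q-1}\phi_k(\x), \label{compq}\\
\nm{\hat\x-\x}_{2,1}&\le\frac{4(1+\eta)k^{1-1/q}\tau}{\beta_{q,s}(A)}+\Big(2+\frac2\eta\Big)\phi_k(\x). \label{comp1}
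\end{align}
2) If $\eps$ and $\tau$ are as in part 2) of Theorem \ref{sparse}, then with probability at least $1-e^{-u}$, for all $\x$ simultaneously,
\begin{align}
\nm{\hat\x-\x}_{2,q}\le\frac{4\sigma\big(C\,\Gamma(k,s)+\sqrt{2u}\big)}{\beta_{q,s}(A)}+\frac2\eta k^{1/q-1}\phi_k(\x). \label{compgauss}
\end{align}
\end{theorem}

\remk{5} The term caused by the sparsity defect has the same order as in \cite[Theorem 2]{WZY}. That theorem requires the level $s=4^{q'}k$ or more, whereas here the levels in Remark 3 remain sufficient.

\section{Lower bounds}

In this section $\eps\sim N(0,\sigma^2I_m)$. A decoder is any measurable map $\Delta:\R^m\to\R^N$, which may depend on $A$, $k$, $q$ and $\sigma$. For $q>2$ let
\[
k_*=\min\big\{k,(\log p)^{q/(q-2)}\big\},\qquad
\Psi=\Big(k_*^{1-2/q}k^{2/q}n+k_*\log p\Big)^{1/2}.
\]

\begin{theorem}\label{lower}
Let $2<q<\infty$ and $1\le k\le p$.\\
1) Suppose that the column blocks of $A$ have operator norm at most one. For every decoder there is a block $k$-sparse $\x$ such that, with probability at least $1/2$,
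\[
\nm{\Delta(\y)-\x}_{2,q}\ge c\,\sigma k^{1/q}\sqrt{n+\log(ep/k)},
\]
where $c>0$ is an absolute constant.\\
2) For every $B\ge1$ there are $c>0$ and $p_*$, depending only on $q$ and $B$, with the following property. If $p\ge\max\{p_*,(kn)^5\}$, there is a matrix $A$ with $\beta_{q,Bk}(A)>0$ such that for every decoder some $\x\in\R^N$ satisfies, with probability at least $1/2$,
\begin{align}
\nm{\Delta(\y)-\x}_{2,q}\ge\frac{c\,\sigma\Psi}{\beta_{q,Bk}(A)}+Bk^{1/q-1}\phi_k(\x). \label{lowerlog}
\end{align}
\end{theorem}

\remk{6} Part 1) is a standard type of bound (compare \cite{LPGT,RWY11}). Since $\beta_{q,s}(I_N)=1$, it shows that (\ref{gauss}) and (\ref{compgauss}) are optimal in the regime (\ref{oracle}), and that they never lose more than a factor of order $\sqrt{L_k}$. The same conclusions hold for each individual normalized matrix whose BCMSV is bounded away from zero.

\remk{7} Part 2) shows that the extra logarithm is not caused by our method. For $s\asymp k$ and $p\ge(kn)^5$ we have
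\[
\Gamma(k,s)^2\asymp\min\{k,k^{2/q}\log p\}(n+\log p)=k_*^{1-2/q}k^{2/q}(n+\log p).
\]
Thus $\Psi\asymp\Gamma(k,s)$ if $n\ge\log p$ or $k\le(\log p)^{q/(q-2)}$. In both cases the noise term of (\ref{compgauss}) is optimal up to a constant, however large a constant is allowed in front of the sparsity defect. In the remaining case the two bounds differ by a factor of order at most $\sqrt{(\log p)/n}$.

\remk{8} The use of compressible signals in part 2) cannot be avoided in general. Write $\beta=\beta_{q,2k}(A)$ and let $A_S^\dagger$ be the pseudoinverse of the column blocks in $S$. For $|S|=2k$ the map $\bv\mapsto\beta\nm{A_S^\dagger\bv}_{2,q}$ is $1$-Lipschitz, and its standard Gaussian mean is at most $C_qk^{1/q}\sqrt n$. Let $\nm{\bv}_\circ$ be the maximum of these maps. By Gaussian concentration, $\E\nm{\eps}_\circ\le C_q\sigma(k^{1/q}\sqrt n+\sqrt{kL_k})$. Minimizing $\nm{\y-A\z}_\circ$ over block $k$-sparse $\z$ recovers a block $k$-sparse signal with error at most $2\nm{\eps}_\circ/\beta$. So for $n\ge k^{1-2/q}L_k$ the extra factor in (\ref{lowerlog}) is due entirely to the requirement of stability.

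\section{Comparing decoders}
Our seminorm is built from up to $5^np+\exp(C\,\Gamma(k,s)^2)$ linear forms, so we do not obtain a polynomial time algorithm. This section gives two obstacles to finding one. Here $n=1$, $2<q<\infty$ and $\eps\sim N(0,\sigma^2I_m)$.

\subsection{The BBP, the BDS and the group lasso}
The factor $k^{1-1/q}/\beta^2$ in (\ref{old}) reflects the true behavior of these three decoders. The example below exploits their bias on large signals (compare \cite{Bel}).

\begin{proposition}\label{standard}
Let $0<\alpha\le1$ and $1\le k\le p/2$. There are a matrix $A$ with operator norm at most one and $\beta_{q,p}(A)\ge\alpha/\sqrt2$, and a $k$-sparse $\x$, such that the following holds with probability tending to one as $p\to\infty$. For all values of their tuning parameters, all solutions $\hat\x$ of the BBP, the BDS and the group lasso satisfy
\begin{align}
\nm{\hat\x-\x}_q\ge\sigma\min\Big\{\frac{k^{1-1/q}\sqrt{\log p}}{2\alpha^2},\ p^{1/(4q)}\Big\}. \label{bias}
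\end{align}
\end{proposition}

\subsection{Efficient decoders}
The next reduction adapts the idea, used in \cite{BPP,BDT,KKMR}, of regressing one coordinate of a spiked Gaussian vector on the others.

\begin{proposition}\label{pca}
Let $1\le k\le s\le p$, $p\ge2$, $\psi>0$ and $m=\lceil C(k^{2/q}\psi^2+s^{2-2/q}\log p)\rceil$, where $C$ is a large absolute constant. Suppose that an algorithm with input $(A,\y,\sigma)$ has $\ell_q$ error at most $\sigma\psi$ with probability at least $0.9$, whenever $\x$ is $k$-sparse, the noise level is at most $\sigma$, the columns of $A\in\R^{m\times p}$ have norm at most $2$, and $\beta_{q,s}(A)\ge1/12$. Then $O(m\log p)$ samples and $O(p\log p)$ calls of the algorithm suffice to distinguish
\[
N(0,I_{p+1})\qquad\text{from}\qquad N\big(0,(I_{p+1}+k^{-2/q}\bv\bv^T)^{-1}\big)
\]
with error probability at most $1/p$, for every unknown $\bv\in\{0,\pm1\}^{p+1}$ with $k+1$ non-zero entries.
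\end{proposition}

\remk{9} Let $s\asymp k$ and let $p$ be a large fixed power of $k$. An efficient decoder with $\psi=k^{1-1/q-\gamma}$, for any fixed $\gamma>0$, would detect a sparse negative spike efficiently from $k^{2-\gamma'}$ samples for some $\gamma'>0$. This is believed to be impossible, and low-degree lower bounds for closely related models support the belief \cite{DKWB,KKMR,BDT}. The resulting hardness statement is conditional, and no other result in this paper depends on it.

\section{Conclusion}
We have shown that for $q>2$ the $q$-ratio BCMSV guarantees a polynomially smaller error than was previously derived from it. The correct dependence is $k^{1/q}/\beta$, up to a factor of at most $\sqrt{\log(ep/k)}$. This factor is absent when $s/k$ is logarithmically large. For stable recovery with $s\asymp k$ and large $p\ge(kn)^5$, we determined its order when $n\ge\log p$ or $k\le(\log p)^{q/(q-2)}$.

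Two questions remain open at $s\asymp k$. We have not determined the logarithmic factor for compressible signals outside these ranges, and for exactly block sparse signals it is known only in special cases such as that of Remark 8.

\setcounter{secnumdepth}{0}
\section{Appendix - Proofs}
The letter $\g$ denotes a standard Gaussian vector, and $B_2$ the Euclidean unit ball of the space at hand. Constants may change from line to line. If $S$ indexes the $K$ largest blocks of $\z$ and $1\le u<q$, Stechkin's inequality \cite[Proposition 2.3]{FR} states that
\begin{align}
\nm{\z-\z_S}_{2,q}\le K^{1/q-1/u}\nm{\z}_{2,u}. \label{stechkin}
\end{align}

\begin{lemma}[Dual Sudakov inequality, \cite{PT}]\label{sudakov}
Let $F$ be a seminorm and $a>0$. A subset of $B_2$ whose points have pairwise $F$-distance greater than $a$ has at most $2\exp(8(\E F(\g))^2/a^2)$ elements.
\end{lemma}
\begin{proof}
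Put $\lambda=4\E F(\g)/a$. As $\bv$ runs over the subset, the sets $\lambda\bv+\{F\le2\E F(\g)\}$ are disjoint. Each is a translate, by a vector of length at most $\lambda$, of a symmetric set of Gaussian measure at least $1/2$. So each has measure at least $e^{-\lambda^2/2}/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weak}]
By homogeneity we may take $\beta_{q,s}(A)=1$ and $\sigma=1$. Constants depend only on $q$ and $\eta$. Put
\[
a=\eta/20,\quad R=r^{1/q'},\quad\delta=(r/s)^{1/q'},\quad K=\min\{p,\lceil ra^{-q'}\rceil\},
\]
so that $r\le K\le Cr$, and let $\mathcal K=\{\h:\nm{\h}_{2,q}=1,\ \nm{\h}_{2,1}\le R\}$. The first inequality in (\ref{weakbounds}) means that $\nm{A\h}_\diamond\ge1/(1+\eta)$ on $\mathcal K$. If $S$ indexes the $K$ largest blocks of $\z$, then (\ref{stechkin}) gives
\begin{align}
\nm{\z-\z_S}_{2,q}\le a\nm{\z}_{2,1}/R, \label{tail}
\end{align}
which is trivial if $K=p$.

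\step{1} One linear test suffices for each small cell.

Let a subset of $\mathcal K$ have $\nm{\cdot}_{2,q}$-diameter at most $10a$. Every $\h$ in its closed convex hull has $\nm{\h}_{2,q}\ge1-\eta/2\ge1/(1+\eta)$ and $\nm{\h}_{2,1}\le R\le s^{1/q'}/(1+\eta)$. Hence $k_q(\h)\le s$ and $\nm{A\h}_2\ge1/(1+\eta)$. Let $\w$ be the unit vector pointing to the element of least norm in the image of this hull under $A$. Then $\ip{\w,A\h}\ge1/(1+\eta)$ on the subset.

Now suppose that $\mathcal K'\subset\mathcal K$ is a union of at most $M$ such cells. The maximum of the corresponding $|\ip{\w,\cdot}|$, taken to be zero if $\mathcal K'$ is empty, is a seminorm $F_2$ with
\begin{align}
F_2\le\nm{\cdot}_2,\qquad F_2(A\h)\ge\frac1{1+\eta}\ \text{ on }\mathcal K',\qquad \E F_2(\eps)\le\sqrt{2\log(2M)}. \label{F2}
\end{align}
By (\ref{tail}) and a volumetric $a$-net on each support of size $K$, the whole of $\mathcal K$ is a union of at most $\binom pK(3/a)^{Kn}$ cells of diameter at most $4a$. In this case $\log M\le Cr(n+L_r)$, and $\nm{\cdot}_\diamond=F_2$ proves the proposition when the minimum in (\ref{Gamma}) is $\sqrt r$. The remaining steps give the other term.

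\step{2} Construct the blockwise tests.

Considering the cases $k_q(\z)\le s$ and $k_q(\z)>s$ separately, we see that all $\z$ satisfy
\[
\nm{\z}_{2,q}\le\nm{A\z}_2+s^{-1/q'}\nm{\z}_{2,1}.
\]
The right hand side is the support function of the compact convex set $A^TB_2+\{\bu:\nm{\bu}_{2,\infty}\le s^{-1/q'}\}$. Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\R^n$ with $|\mathcal N|\le5^n$. Since $\ip{\bth,\z_i}\le\nm{\z}_{2,q}$, for each $i\in[p]$ and $\bth\in\mathcal N$ there are vectors with $\nm{\w_{i\bth}}_2\le1$ and $\nm{\bu_{i\bth}}_{2,\infty}\le s^{-1/q'}$ such that
\[
\ip{\bth,\z_i}=\ip{\w_{i\bth},A\z}+\ip{\bu_{i\bth},\z}\qquad\text{for all }\z.
\]
For a real array $Z=(Z_{i\bth})$ write $|Z|_K=\max_{|S|\le K}(\sum_{i\in S}\max_{\bth}|Z_{i\bth}|^q)^{1/q}$, and define the seminorms
\[
F_1(\bv)=\big|(\ip{\w_{i\bth},\bv})\big|_K,\qquad F_0(\z)=\big|(\ip{\bu_{i\bth},\z})\big|_K.
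\]
From $\nm{\z_i}_2\le2\max_{\bth}|\ip{\bth,\z_i}|$ and (\ref{tail}) we get
\begin{align}
\nm{\z}_{2,q}\le2F_1(A\z)+2F_0(\z)+a\nm{\z}_{2,1}/R. \label{split}
\end{align}

Suppose that each entry of a random array $Z$ satisfies $\PP(|Z_{i\bth}|>t)\le2e^{-t^2/2}$ for all $t>0$. No independence is needed. With $t_0^2=2\log(5^np/K)$ we have $\E(|Z_{i\bth}|-t_0)_+^q\le Ce^{-t_0^2/2}$. Therefore
\begin{align}
\E|Z|_K\le K^{1/q}t_0+\Big(\sum_{i,\bth}\E(|Z_{i\bth}|-t_0)_+^q\Big)^{1/q}\le G, \label{max}
\end{align}
where $G=Cr^{1/q}\sqrt{n+L_r}$ and $C\ge1$. In particular, $\E F_1(\g)\le G$ and $\E F_1(\eps)\le G$.

\step{3} Partition $\mathcal K$ into few sets of small $F_0$-diameter.

Let $T=\lceil(16\delta G/a)^2\rceil$. For $\bj=(j_1,\dots,j_T)\in[p]^T$ define $S_\bj:(\R^n)^T\to\R^N$ by
\[
S_\bj\bxi=\frac R{\sqrt T}\sum_{l=1}^T\mathbf e_{j_l}\otimes\bxi_l,
\]
where $\mathbf e_j\otimes\bxi_l$ has $\bxi_l$ in block $j$ and zeros elsewhere. Call $\bj$ good for $\h$ if $F_0(\h-S_\bj\bxi)\le a/8$ for some $\bxi\in B_2$. We count the good pairs in two ways.

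First fix $\h\in\mathcal K$, and draw $j_1,\dots,j_T$ independently from the distribution
\[
\pi_\h(j)=\frac{\nm{\h_j}_2}R+\frac1p\Big(1-\frac{\nm{\h}_{2,1}}R\Big),\qquad j\in[p].
\]
Put $\bxi_l=\h_{j_l}/(R\sqrt T\pi_\h(j_l))$. Then $\bxi\in B_2$, and $S_\bj\bxi$ is an average of $T$ independent vectors with mean $\h$ and $\nm{\cdot}_{2,1}$-norm at most $R$. Their inner products with $\bu_{i\bth}$ lie in $[-\delta,\delta]$. Hoeffding's inequality and (\ref{max}) give $\E F_0(\h-S_\bj\bxi)\le\delta G/\sqrt T\le a/16$. So $\bj$ is good with probability at least $1/2$. Since $\nm{\pi_\h}_q\le1/R+p^{-1/q'}\le2/R$, H\"older's inequality yields
\[
\frac12\le|\{\bj\text{ good for }\h\}|^{1/q'}(2/R)^T.
\]
Thus at least $2^{-q'(T+1)}r^T$ tuples are good for $\h$.

Next fix $\bj$, and let $\mathcal H\subset\mathcal K$ have pairwise $F_0$-distances greater than $a/2$. We have $\nm{S_\bj^T\bu_{i\bth}}_2\le\delta$, so $\E F_0(S_\bj\g)\le\delta G$ by (\ref{max}). The points of $\mathcal H$ for which $\bj$ is good give points $\bxi\in B_2$ that are more than $a/4$ apart in the seminorm $F_0\circ S_\bj$. By Lemma \ref{sudakov} there are at most $2\exp(128\delta^2G^2/a^2)\le2e^{T/2}$ of them. Comparing the two counts, we find
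\[
|\mathcal H|\le2e^{T/2}\,2^{q'(T+1)}(p/r)^T\le e^{CTL_r}.
\]
A maximal $\mathcal H$ yields a partition of $\mathcal K$ into at most $e^{CTL_r}$ sets of $F_0$-diameter at most $a$.

\step{4} Cover the vectors missed by the blockwise tests, and define the seminorm.

Let $\mathcal K'$ consist of those $\h\in\mathcal K$ for which some $\bv_\h\in B_2$ satisfies $F_1(A\h-\bv_\h)\le a$, and fix such a $\bv_\h$ for each of them. By Lemma \ref{sudakov}, $B_2$ splits into at most $2\exp(32G^2/a^2)$ sets of $F_1$-diameter at most $a$. Classify $\h\in\mathcal K'$ by the set containing $\bv_\h$ and by the set from Step 3 containing $\h$. Two points of one class have $F_1(A(\h-\h'))\le3a$ and $F_0(\h-\h')\le a$, so (\ref{split}) gives $\nm{\h-\h'}_{2,q}\le10a$. Since $L_r\le G^2$, Step 1 provides a seminorm $F_2$ satisfying (\ref{F2}) with
\[
\log(2M)\le C(G^2+TL_r)\le CG^2(1+\delta^2L_r).
\]
Define
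\[
F=\max\{F_1/a,F_2\},\qquad\nm{\bv}_\diamond=\inf_{\bv'\in\R^m}\big\{\nm{\bv'}_2+F(\bv-\bv')\big\}.
\]
This is a seminorm bounded by both $\nm{\cdot}_2$ and $F$. Hence $\E\nm{\eps}_\diamond\le CG(1+\delta\sqrt{L_r})$, as required.

Finally, suppose that $\h\in\mathcal K$ and $\nm{A\h}_\diamond<1/(1+\eta)$. Then $\nm{\bv'}_2+F(A\h-\bv')<1/(1+\eta)$ for some $\bv'$. This implies $\h\in\mathcal K'$. It also implies
\[
F_2(A\h)\le\nm{\bv'}_2+F_2(A\h-\bv')<\frac1{1+\eta},
\]
which contradicts (\ref{F2}).
\end{proof}

\begin{proof}[Proof of Theorems \ref{sparse} and \ref{compressible}]
With Proposition \ref{weak} available, we can follow the two-step argument of \cite{TN11,WZY}. Assume $\nm{\eps}_\diamond\le\tau$, so that $\x$ is feasible. Let $\hat\x$ be any feasible point whose objective value is at most that of $\x$, and let $\h=\hat\x-\x\neq\mathbf0$. The estimates below show that such points form a bounded set, so minimizers exist.

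\step{1} We claim that
\begin{align}
\nm{\h}_{2,1}\le bk^{1/q'}\nm{\h}_{2,q}+2\phi_k(\x). \label{cone}
\end{align}
Let $S$ index the $k$ largest blocks of $\x$. For the WBP, $\nm{\x+\h}_{2,1}\le\nm{\x}_{2,1}$ gives $\nm{\h-\h_S}_{2,1}\le\nm{\h_S}_{2,1}+2\phi_k(\x)$, and we apply H\"older's inequality on $S$. For the WTM, add to $S$ the $k$ largest blocks of $\hat\x$. Then $|S|\le2k$ and $\nm{\h-\h_S}_{2,1}\le\phi_k(\x)+\phi_k(\hat\x)\le2\phi_k(\x)$, and H\"older's inequality applies again.

\step{2} If $k_q(\h)\le r$, then $\nm{A\h}_\diamond\le2\tau$ and (\ref{weakbounds}) give $\nm{\h}_{2,q}\le2(1+\eta)\tau/\beta_{q,s}(A)$. Otherwise $\nm{\h}_{2,1}>(1+\eta)bk^{1/q'}\nm{\h}_{2,q}$, and (\ref{cone}) gives $bk^{1/q'}\nm{\h}_{2,q}<2\phi_k(\x)/\eta$. Since $1\le b\le2$, these two cases together with (\ref{cone}) prove (\ref{compq}) and (\ref{comp1}). Taking $\phi_k(\x)=0$ gives (\ref{det}).

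For Gaussian noise, note that $k\le r\le4^{q'}k$ implies $\Gamma(r,s)\le C\,\Gamma(k,s)$. The seminorm is $1$-Lipschitz, so Gaussian concentration gives $\PP(\nm{\eps}_\diamond>\E\nm{\eps}_\diamond+\sigma\sqrt{2u})\le e^{-u}$. Part 2) of both theorems now follows from (\ref{weakbounds}).
\end{proof}

For the lower bound we need a subspace on which a small mixed $\ell_2/\ell_1$ norm rules out concentrated vectors but still allows many flat ones. The next two lemmas build it. Mixed norms are used here for any number and length of blocks. The first lemma combines Kashin's theorem with a random polytope argument of the kind used in \cite{GKKMR}.

\begin{lemma}\label{quotient}
For integers $t,d\ge1$ there are $M\le C8^td^3$, a subspace $V_0\subset\R^M$ and a linear map $Q:V_0\to(\R^d)^t$ such that $\nm{Q\bnu}_{2,\infty}\le\nm{\bnu}_1$ on $V_0$, and every $\f\in(\R^d)^t$ equals $Q\bnu$ for some $\bnu\in V_0$ with $\nm{\bnu}_1\le C\nm{\f}_{2,\infty}$. The constant $C$ is absolute.
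\end{lemma}
\begin{proof}
Let $D=2d$ and give $[D]$ the uniform probability measure. By Kashin's theorem \cite{Kas} there is a $d$-dimensional subspace $E\subset L_2([D])$ on which $\nm{\cdot}_{L_2}\le C_K\nm{\cdot}_{L_1}$, with $C_K$ absolute. We identify $\R^d$ isometrically with $E$.

For $\bu=(u_1,\dots,u_t)\in L_2([D])^t$ and $\omega\in[D]^t$, put $\nm{\bu}=\sum_i\nm{u_i}_{L_2}$ and $X_\bu(\omega)=\sum_i|u_i(\omega_i)|$. Then $X_\bu\le\sqrt D\nm{\bu}$. Suppose that $\nm{\bu}=1$ and that $\omega$ is uniform. Write $X_i=|u_i(\omega_i)|$ and $b_i=\nm{u_i}_{L_2}$, and let $\rho_i=1+(X_i-\E X_i)/b_i$, with $\rho_i=1$ if $b_i=0$. Since $\E X_i\le b_i$,
\[
\rho_i\ge0,\qquad\E\rho_i=1,\qquad\E\rho_i^2\le2,\qquad\E\rho_iX_i\ge b_i.
\]
By independence, $\rho=\prod_i\rho_i$ is a density with $\E\rho^2\le2^t$ and $\E\rho X_\bu\ge1$. Hence
\[
\tfrac12\le\E\big[\rho X_\bu1\{X_\bu\ge\tfrac12\}\big]\le\sqrt{D\,2^t\,\PP(X_\bu\ge\tfrac12)},
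\]
that is, $\PP(X_\bu\ge1/2)\ge2^{-t}/(4D)$.

The unit sphere of $\nm{\cdot}$ has a $1/(4\sqrt D)$-net with at most $(9\sqrt D)^{tD}$ points. Independent sampling and a union bound give a set $\Omega\subset[D]^t$ with $|\Omega|\le C2^ttD^2\log(9\sqrt D)$ such that $\max_\Omega X_\bu\ge1/2$ at each net point. It follows that
\begin{align}
\max_{\omega\in\Omega}X_\bu(\omega)\ge\nm{\bu}/4\qquad\text{for all }\bu. \label{support}
\end{align}
Consider the atoms $(\pm D1_{\{\omega_1\}},\dots,\pm D1_{\{\omega_t\}})$ with $\omega\in\Omega$ and all choices of signs. Their number is $M=2^t|\Omega|\le C8^td^3$, and each component of an atom has $L_1$ norm one. The left hand side of (\ref{support}) is the support function of their convex hull. So this hull contains every $\f$ with $\max_i\nm{f_i}_{L_2}\le1/4$.

Let $Q\bnu$ be $C_K^{-1}$ times the combination of the atoms with coefficients $\bnu$, and let $V_0=Q^{-1}(E^t)$. On $V_0$ we have $\nm{(Q\bnu)_i}_{L_2}\le C_K\nm{(Q\bnu)_i}_{L_1}\le\nm{\bnu}_1$. Every $\f\in E^t$ has a preimage with $\nm{\bnu}_1\le4C_K\max_i\nm{f_i}_{L_2}$.
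\end{proof}

The second lemma uses heavy-tailed weights and buckets, an idea taken from precision sampling for data streams \cite{AKO}.

\begin{lemma}\label{lift}
Let $2<q<\infty$, let $J\ge2$ be a power of two, and let $j,t,d$ be positive integers with $j\le J$ and $t\ge Jj^{-2/q}$. There are $M\le C8^tJ^5d^3$ and a subspace $V_1\subset(\R^d)^J\times\R^M$ such that\\
(i) $\nm{\f}_{2,q}\le\nm{\bnu}_1+j^{1/q-1/2}\nm{\f}_2$ for all $(\f,\bnu)\in V_1$;\\
(ii) for every $\f$ there is $\bnu$ with $(\f,\bnu)\in V_1$ and $\nm{\bnu}_1\le C_qj^{1/q}\nm{\f}_{2,\infty}$.
\end{lemma}
\begin{proof}
Let $\xi_l=\min\{J/l,j\}^{1/q}$ for $l\in[J]$, so that $\sum_l\xi_l^2\le qJ/(q-2)$. Assign the indices one at a time to the currently lightest of $t$ classes. This partitions $[J]$ into $I_1,\dots,I_t$, possibly empty, with
\[
\sum_{l\in I_e}\xi_l^2\le\frac{qJ}{(q-2)t}+j^{2/q}\le C_qj^{2/q},\qquad e\in[t].
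\]
Identify $[J]$ with the field of order $J$, and let $\Pi$ be its group of $J(J-1)$ affine permutations. For $\pi\in\Pi$ let $T_\pi\f\in(\R^{Jd})^t$ have $e$-th block $(\xi_{\pi(i)}1\{\pi(i)\in I_e\}\f_i)_{i\le J}$. Then
\begin{align}
\max_i\xi_{\pi(i)}\nm{\f_i}_2\le\nm{T_\pi\f}_{2,\infty}\le C_qj^{1/q}\nm{\f}_{2,\infty}. \label{Tpi}
\end{align}
Let $S$ index the $j$ largest blocks of $\f$ and let $\pi$ be uniform on $\Pi$. We claim that
\begin{align}
\nm{\f_S}_{2,q}\le6\,\E\nm{T_\pi\f}_{2,\infty}. \label{precision}
\end{align}
Normalize $\nm{\f_S}_{2,q}=1$, and put $\alpha_i=\nm{\f_i}_2^q$ and $S'=\{i\in S:\alpha_i\ge1/(2j)\}$. Then $\sum_{i\in S'}\alpha_i\ge1/2$. For $i\in S'$, the integer $l_i=\lceil J\alpha_i\rceil$ is at most $\min\{J,2J\alpha_i\}$. Therefore $\pi(i)\le l_i$ implies $\xi_{\pi(i)}^q\alpha_i\ge1/2$.

Let $Z$ count the $i\in S'$ with $\pi(i)\le l_i$, so that $\E Z\ge1/2$. For $i\ne i'$ the pair $(\pi(i),\pi(i'))$ is uniform over pairs of distinct elements. If $l_i\le l_{i'}$, both events thus occur with probability $l_i(l_{i'}-1)/(J(J-1))\le l_il_{i'}/J^2$. Hence $\E Z^2\le\E Z+(\E Z)^2$ and $\PP(Z\ge1)\ge(\E Z)^2/\E Z^2\ge1/3$. With (\ref{Tpi}), this proves (\ref{precision}).

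Take $V_0$ and $Q$ from Lemma \ref{quotient} with $Jd$ in place of $d$, and set
\[
V_1=\Big\{\Big(\f,\tfrac6{|\Pi|}(\bnu_\pi)_{\pi\in\Pi}\Big):\ \bnu_\pi\in V_0\text{ and }Q\bnu_\pi=T_\pi\f\text{ for all }\pi\in\Pi\Big\}.
\]
Now (i) follows from (\ref{precision}), Lemma \ref{quotient} and (\ref{stechkin}) with $u=2$. Property (ii) follows from (\ref{Tpi}) and Lemma \ref{quotient}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use two standard facts.

(a) Suppose that $M_0\ge16$ signals are pairwise at least $2\rho$ apart in $\nm{\cdot}_{2,q}$, and that the average of $\nm{A\x}_2^2$ over them is at most $\frac12\sigma^2\log M_0$. Then every decoder has error at least $\rho$, with probability at least $1/2$, for one of these signals. This is Fano's inequality, because the mutual information is at most the average Kullback--Leibler divergence from $N(0,\sigma^2I_m)$, and hence at most $\frac14\log M_0$.

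(b) For a finite alphabet $\mathcal E$ with $|\mathcal E|\ge2$, there is a code $\mathcal C\subset\mathcal E^J$ with $|\mathcal C|\ge|\mathcal E|^{J/4}$ whose words differ pairwise in more than $J/8$ positions. This is the Gilbert--Varshamov bound, because a Hamming ball of radius $J/8$ has at most $2^{0.55J}|\mathcal E|^{J/8}\le|\mathcal E|^{3J/4}$ elements.

\medskip\noindent
\emph{Part 1).} Form $k$ disjoint groups of $\lfloor p/k\rfloor$ blocks. By a volume argument, there is $\mathcal P\subset B_2\setminus\{\mathbf0\}$ in $\R^n$ such that $|\mathcal P|\ge2^{16n}$ and $\mathcal P\cup\{\mathbf0\}$ is $2^{-17}$-separated. A letter of $\mathcal E$ selects one block of a group and places a point of $\mathcal P$ in it. Then $\log|\mathcal E|\ge c(n+L_k)$.

Apply (b) with $J=k$. We obtain at least $|\mathcal E|^{k/4}\ge16$ block $k$-sparse signals that are $2^{-17}(k/8)^{1/q}$-separated. Multiply each group by an independent random sign, using the same signs for all signals. Distances are unchanged, and $\E\nm{A\x}_2^2\le k$ for each signal. So for some choice of signs the average of $\nm{A\x}_2^2$ is at most $k$. Scaling by $\sigma\sqrt{(\log|\mathcal E|)/8}$ and applying (a) proves part 1).

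\medskip\noindent
\emph{Part 2).} Constants may now depend on $q$ and $B$, and $p_*$ is taken large. Let $s=Bk$.

\step{1} Choose the parameters.

With $C_q$ from Lemma \ref{lift}(ii), fix a negative power of two $\vartheta$ such that
\begin{align}
4B^2C_q\vartheta^{1/q}\le1/48. \label{theta}
\end{align}
Let $t=\lfloor\frac1{30}\log_2p\rfloor$. Since $k_*^{1-2/q}\le\log p$, there is a constant $c_1\in(0,1]$ with $\vartheta^{-2/q}(c_1k_*)^{1-2/q}\le t$.

If $c_1k_*<32/\vartheta$, then $\Psi^2\le C(k^{2/q}n+\log p)$. As $L_k\ge\frac45\log p$, the claim then follows from part 1) with $A=I_N$. Otherwise let $J$ be the largest power of two not exceeding $c_1k_*$, and put $j=\vartheta J$ and $k_1=\lfloor k/J\rfloor$. Then $J\ge16$, both $j$ and $k_1$ are positive integers, and $t\ge Jj^{-2/q}$.

\step{2} Choose the alphabet.

We construct $d\le p^{1/5}$, a finite set $\mathcal E\subset B_2\subset\R^d$ with $|\mathcal E|\ge2$, and an injective linear map $U$ from $\R^d$ into at most $p^{1/5}$ blocks of length $n$. They will have the following properties: $\nm{U\bv}_{2,q}\le\nm{\bv}_2$ for all $\bv$, the points of $U\mathcal E$ are block $k_1$-sparse and $1/4$-separated in $\nm{\cdot}_{2,q}$, and
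\begin{align}
H:=\log|\mathcal E|\ge c\,(nk_1^{2/q}+\log p). \label{H}
\end{align}
Of the two constructions below, we take the one with the larger alphabet.

In the first, $d=\lfloor p^{1/5}\rfloor$, the set $\mathcal E$ is the standard basis, and $U$ places each coordinate in the first entry of a separate block.

The second uses the Dvoretzky--Milman theorem \cite{FLM}: a finite-dimensional space with a norm $\nm{\cdot}\le\nm{\cdot}_2$ has a subspace of dimension at least $\max\{1,c(\E\nm{\g})^2\}$ that is $2$-isomorphic to a Euclidean space. On $(\R^n)^{k_1}$ we have $\nm{\cdot}_{2,q}\le\nm{\cdot}_2$ and $\E\nm{\g}_{2,q}\ge k_1^{1/q}\sqrt{n/2}$. So there is $U:\R^d\to(\R^n)^{k_1}$ with $cnk_1^{2/q}\le d\le kn$ and $\frac12\nm{\bv}_2\le\nm{U\bv}_{2,q}\le\nm{\bv}_2$. We let $\mathcal E$ be a $1/2$-separated subset of $B_2$ with at least $2^d$ points.

\step{3} Construct the matrix.

Take $V_1$ and $M$ from Lemma \ref{lift}, and let $b_0=\lceil16s\rceil$. For $(\f,\bnu)\in V_1$ we define $\z(\f,\bnu)\in\R^N$ from two parts on disjoint blocks. The head is $(U\f_1,\dots,U\f_J)$. The tail consists of $b_0$ copies of $4s^{1/q'}\bnu/b_0$, with each scalar placed in the first entry of a separate block. All other blocks are zero. There is enough room, because $J\le(\log p)^{q/(q-2)}$ and the number of blocks used is at most
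\[
Jp^{1/5}+b_0M\le Jp^{1/5}+Cp^{1/5}p^{1/10}J^5p^{3/5}\le p.
\]
The map $(\f,\bnu)\mapsto\z(\f,\bnu)$ is linear and injective. Let $V$ be its range.

The tail has $\nm{\cdot}_{2,1}$-norm $4s^{1/q'}\nm{\bnu}_1$. Its $\nm{\cdot}_{2,q}$-norm is at most $4(s/b_0)^{1/q'}\nm{\bnu}_1\le\nm{\bnu}_1$, since $1/q'\ge1/2$. Suppose that $\z=\z(\f,\bnu)\ne\mathbf0$ and $k_q(\z)\le s$. Then $\nm{\bnu}_1\le\nm{\z}_{2,q}/4$, and Lemma \ref{lift}(i) gives
\begin{align}
\nm{\z}_{2,q}\le\nm{\f}_{2,q}+\nm{\bnu}_1\le\tfrac12\nm{\z}_{2,q}+j^{1/q-1/2}\nm{\f}_2. \label{onV}
\end{align}
Let $A_0$ be a linear map on $\R^N$ with $A_0\z(\f,\bnu)=4j^{1/q-1/2}\f$ on $V$, and let $P$ be the orthogonal projection onto $V^\perp$. By (\ref{onV}), the compact set
\[
\{\z:\nm{\z}_{2,q}=1,\ \nm{\z}_{2,1}\le s^{1/q'},\ \nm{A_0\z}_2\le1\}
\]
does not meet $V$. So $\lambda\nm{P\z}_2\ge1$ on this set if $\lambda$ is large enough. The matrix $A$ obtained by stacking $A_0$ and $\lambda P$ then has $\beta_{q,s}(A)\ge1$.

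\step{4} Construct the signals.

Take $\mathcal C\subset\mathcal E^J$ from (b), so that $|\mathcal C|\ge16$ and $\log|\mathcal C|\ge JH/4$. For each $\f\in\mathcal C$ choose $\bnu$ by Lemma \ref{lift}(ii), and put
\[
\x^{\f}=\gamma\,\z(\f,\bnu),\qquad\gamma^2=\sigma^2Hj^{1-2/q}/128.
\]
Then $\nm{A\x^{\f}}_2^2\le16\gamma^2j^{2/q-1}J=\sigma^2JH/8\le\frac12\sigma^2\log|\mathcal C|$. Comparing the heads shows that the signals are pairwise at least $\frac14\gamma(J/8)^{1/q}\ge\gamma J^{1/q}/12$ apart. By (a), every decoder has error at least $\gamma J^{1/q}/24$, with probability at least $1/2$, for some $\x^{\f}$.

The head of $\x^{\f}$ has at most $Jk_1\le k$ non-zero blocks, so $\phi_k(\x^{\f})$ is at most the $\nm{\cdot}_{2,1}$-norm of the tail. By (\ref{theta}),
\[
Bk^{-1/q'}\phi_k(\x^{\f})\le4B^2C_q\gamma j^{1/q}\le\gamma J^{1/q}/48.
\]
The error therefore exceeds this term by at least $\gamma J^{1/q}/48$. Finally, (\ref{H}), $k_1\ge k/(2J)$ and $J\ge c_1k_*/2$ give
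\[
\gamma^2J^{2/q}=\frac{\sigma^2\vartheta^{1-2/q}JH}{128}\ge c\,\sigma^2\big(nJ^{1-2/q}k^{2/q}+J\log p\big)\ge c\,\sigma^2\Psi^2.
\]
Since $\beta_{q,Bk}(A)\ge1$, this proves (\ref{lowerlog}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{standard}]
For $n=1$, the BBP and the BDS minimize $\nm{\z}_1$ subject to $\nm{\y-A\z}_2\le\zeta$ and $\nm{A^T(\y-A\z)}_\infty\le\mu$, respectively. The group lasso minimizes $\frac12\nm{\y-A\z}_2^2+\mu\nm{\z}_1$.

Let $\Sigma^{-1}=I_k+\alpha^{-2}k^{-2/q}\one\one^T$ and $A=\mathrm{diag}(\Sigma^{1/2},I_{p-k})$, which has operator norm at most one. If $\nm{\bu}_{q'}\le1$, then $\nm{A^{-1}\bu}_2^2\le1+\alpha^{-2}$. By duality, $\beta_{q,p}(A)\ge\alpha/\sqrt2$. Let the first $k$ entries of $\x$ equal the right hand side of (\ref{bias}), and let the others be zero. We may assume that the first $k$ entries of $\hat\x$ are positive, since otherwise (\ref{bias}) is immediate.

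By Lagrange duality, a non-zero BBP solution solves the lasso for some $\mu\ge0$. The lasso and the BDS both separate over the two diagonal blocks of $A$, and both apply soft thresholding at level $\mu$ to the last $p-k$ coordinates. On the first $k$ coordinates, both give
\[
(\hat\x-\x)_{[k]}=\Sigma^{-1/2}\eps_{[k]}-\mu\Sigma^{-1}\one.
\]
For the lasso this is the optimality condition. For the BDS, the feasible errors are $\Sigma^{-1/2}\eps_{[k]}-\Sigma^{-1}\bxi$ with $\nm{\bxi}_\infty\le\mu$. Near $\hat\x$ the objective is the sum of the coordinates, and $\Sigma^{-1}\one$ has positive entries, which forces $\bxi=\mu\one$.

Put $W=\one^T\Sigma^{-1}\one\ge\alpha^{-2}k^{2-2/q}\ge1$. The first $k$ errors sum to $\sigma\sqrt Wg-\mu W$, where $g$ is standard normal. With probability tending to one, $g\le\frac12\sqrt{\log p}$ and at least $p^{1/4}$ of the last $p-k$ noise entries exceed $\sigma(1+\sqrt{\log p})$. Indeed, each entry does so independently with probability $p^{-1/2-o(1)}$. On this event, if $\mu\le\sigma\sqrt{\log p}$, the last coordinates contribute an error of at least $\sigma p^{1/(4q)}$. Otherwise the first $k$ errors sum to at most $-\mu W/2$, and H\"older's inequality gives $\nm{\hat\x-\x}_q\ge k^{-1/q'}\mu W/2$. Both cases imply (\ref{bias}).
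\end{proof}

\begin{proof}[Proof of Proposition \ref{pca}]
Arrange $m$ samples as the rows of a matrix and divide by $\sqrt m$. For $i\in[p+1]$, let $\y$ be column $i$ and let $A$ consist of the other columns. Run the algorithm with $\sigma=m^{-1/2}$, and flag $i$ if the output has $\ell_q$ norm greater than $k^{-1/q}/4$.

Under the first distribution, (\ref{CS}) holds with $\x=\mathbf0$ and noise level $\sigma$, and the rows of $\sqrt mA$ have covariance $\Sigma=I_p$. Under the second, let $v_i\ne0$ and $\lambda=k^{-2/q}$. Gaussian conditioning shows that (\ref{CS}) holds with noise independent of $A$, of level $\sigma/\sqrt{1+\lambda}$, and with
\[
\x=-\frac{\lambda v_i}{1+\lambda}\bv_{-i},\qquad\Sigma^{-1}=I_p+\frac\lambda{1+\lambda}\bv_{-i}\bv_{-i}^T,
\]
where $\bv_{-i}$ omits coordinate $i$. This $\x$ is $k$-sparse and $\nm{\x}_q\ge k^{-1/q}/2$.

In both cases $\Sigma\preceq I_p$, and $\nm{\Sigma^{1/2}\z}_2\ge\nm{\z}_q/\sqrt2$ by the duality argument of the previous proof. By \cite[Theorem 1]{RWY10}, with probability at least $1-c'e^{-cm}$,
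\[
\nm{A\z}_2\ge\tfrac14\nm{\Sigma^{1/2}\z}_2-9\sqrt{\max_l\Sigma_{ll}}\,\sqrt{\frac{\log p}m}\,\nm{\z}_1\qquad\text{for all }\z.
\]
For large $C$, it follows that with probability at least $0.9$ we have $\beta_{q,s}(A)\ge1/12$ and, by the chi-square tail bound, all column norms are at most $2$. Also $\sigma\psi<k^{-1/q}/4$. Hence an index is flagged with probability at most $0.2$ under the first distribution, while an index in the support of $\bv$ is flagged with probability at least $0.8$ under the second.

Repeat this on $O(\log p)$ independent batches, and decide for the second distribution if some index is flagged in a majority of them. Hoeffding's inequality and a union bound over $i$ complete the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AKO} A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. In \emph{Proc. FOCS}, 2011.
\bibitem{Bel} P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
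\bibitem{Bir} L. Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.
\bibitem{BPP} G. Bresler, S. M. Park and M. Persu. Sparse PCA from sparse linear regression. arXiv:1811.10106, 2018.
\bibitem{BDT} R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.
\bibitem{CRT} E. J. Cand\`es, J. K. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59, 2006.
\bibitem{Carl} B. Carl. Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces. \emph{Ann. Inst. Fourier}, 35, 1985.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira. The average-case time complexity of certifying the restricted isometry property. arXiv:2005.11270, 2020.
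\bibitem{Don} D. L. Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{EM} Y. C. Eldar and M. Mishali. Robust recovery of signals from a structured union of subspaces. \emph{IEEE Trans. Inform. Theory}, 55, 2009.
\bibitem{FLM} T. Figiel, J. Lindenstrauss and V. D. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.}, 139, 1977.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GKKMR} O. Gu\'edon, F. Krahmer, C. K\"ummerle, S. Mendelson and H. Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. \emph{Commun. Contemp. Math.}, 24, 2022.
\bibitem{JKNP} A. Juditsky, F. K{\i}l{\i}n\c{c} Karzan, A. Nemirovski and B. Polyak. Accuracy guaranties for $\ell_1$ recovery of block-sparse signals. \emph{Ann. Statist.}, 40, 2012.
\bibitem{JN11} A. Juditsky and A. Nemirovski. Accuracy guarantees for $\ell_1$-recovery. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
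\bibitem{JN26} A. Juditsky and A. Nemirovski. Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182, 2026.
\bibitem{Kas} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR-Izv.}, 11, 1977.
\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.
\bibitem{LPGT} K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. \emph{Ann. Statist.}, 39, 2011.
\bibitem{PT} A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. \emph{Proc. Amer. Math. Soc.}, 97, 1986.
\bibitem{RWY10} G. Raskutti, M. J. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}, 11, 2010.
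\bibitem{RWY11} G. Raskutti, M. J. Wainwright and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{TN11} G. Tang and A. Nehorai. Performance analysis of sparse recovery based on constrained minimal singular values. \emph{IEEE Trans. Signal Process.}, 59, 2011.
\bibitem{TN16} G. Tang and A. Nehorai. Semidefinite programming for computable performance bounds on block-sparsity recovery. \emph{IEEE Trans. Signal Process.}, 64, 2016.
\bibitem{Ver} N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.}, 6, 2012.
\bibitem{WZY} J. Wang, Z. Zhou and J. Yu. Enhanced block sparse signal recovery based on $q$-ratio block constrained minimal singular values. arXiv:1908.11082, 2019.
\bibitem{YZ} F. Ye and C.-H. Zhang. Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. \emph{J. Mach. Learn. Res.}, 11, 2010.
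\bibitem{Zhou} Z. Zhou. Block sparse signal recovery via minimizing the block $q$-ratio sparsity. arXiv:2103.07145, 2021.
\bibitem{ZY1} Z. Zhou and J. Yu. Sparse recovery based on $q$-ratio constrained minimal singular values. arXiv:1801.06358, 2018.
\bibitem{ZY2} Z. Zhou and J. Yu. On $q$-ratio CMSV for sparse recovery. arXiv:1805.12022, 2018.
\end{thebibliography}

\end{document}
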